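# When Does Dampened Best Response Converge in Symmetric First-Price Auctions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bosshard, Bünz, Lubin and Seuken search for Bayes-Nash equilibria (BNEs) by starting at truthful bidding and repeatedly averaging each bid with a best response. We ask whether this dampening makes the search converge. We study the symmetric single-item first-price auction with independent values and a continuous positive density on $[0,1]$. Best responses are exact, and the update weight $w_t$ does not depend on the valuation.

We show that underbidding is irreversible: once any valuation bids below its equilibrium bid, the worst-case utility loss stays bounded away from zero forever. For every constant weight, however small, this happens on an open and dense set of priors. The same holds for $w_t=\nu/(t+t_0)$ with $\nu>2$. With $n$ bidders and all but countably many constant weights $w$, a real-analytic density on which the search converges is determined, among such densities, by its first $\lceil 2n/w\rceil$ Taylor coefficients at zero. In contrast, weights $\nu/(t+t_0)$ with $0<\nu<1/2$ converge for every prior in our class, once $t_0$ is large enough for that prior.

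## 1. Introduction

Equilibria of combinatorial auctions are rarely available in closed form, so they must be computed. The algorithm of Bosshard et al. (2020) does this in two phases. A search phase proposes a strategy profile, and a verification phase bounds the $\varepsilon$ for which that profile is an $\varepsilon$-BNE. Verification is backed by a theorem, while the search is backed by experiments. In this paper, we analyze the search.

### 1.1 Dampened Updates

Each iteration of the search replaces the current strategy $s$ by
$$(1-w)\,s+w\,BR(s).$$
This averages *bids*, valuation by valuation, so strategies remain pure. The weight $w$ is meant to suppress oscillations. The baseline algorithm uses $w=0.5$, and an adaptive variant uses weights between $0.2$ and $0.7$.

One would expect a small enough weight to suffice, at least in well-behaved auctions. We test this expectation on the simplest instance of the first-price rule, with one good and symmetric bidders. The same game arises when symmetric single-minded bidders bid on pairwise overlapping bundles.

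### 1.2 Prior Work on Iterative Methods for Computing BNEs

Iterated best response was applied to first-price auctions by Bajari (2001), and to broader classes of auctions by Reeves and Wellman (2004) and Vorobeychik and Wellman (2008). Heymann (2025) proves its convergence in a different model, with side-by-side auctions and imperfect bidders.

For the standard first-price auction, the results closest to ours concern other procedures. Fibich and Gavish (2011) show that backward shooting is numerically unstable, and Louge and Riedel (2010) show instability under evolutionary dynamics. Fictitious play, which averages bid *distributions*, is studied by Heymann and Mertikopoulos (2021) and Heymann (2026). Bichler, Hierhager and Höhener (2026) prove global convergence of symmetric gradient play in continuous time. We know of no earlier result that determines whether dampened best response converges for typical priors.

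### 1.3 Overview of our Contribution

All results use the model of Section 2.

We first reduce convergence to a sign condition (Section 3). If $\sum w_t=\infty$, the search converges exactly when no iterate ever bids below the equilibrium.

We then show that this condition fails on an open and dense set of priors whenever the weights are nonincreasing and $w_t^2/\prod_{j<t}(1-w_j)$ is unbounded (Section 4). This includes all constant weights. For all but countably many constant weights, convergence is exceptional even among analytic priors (Section 5). As a concrete example, the search fails with two bidders, weight $0.5$, and density proportional to $1+v^8$.

Finally, we prove that sufficiently small weights of order $1/t$ restore convergence (Section 6). Section 7 draws the consequences for speed and for implementations with control points.

## 2. Preliminaries

### 2.1 Formal Model

One good is sold to $n\ge2$ risk-neutral bidders by a first-price auction. We write $m=n-1$.

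**Assumption 1 (Independent, Identically Distributed Valuations).** Values are drawn independently from a distribution $F$ on $[0,1]$ with a continuous, strictly positive density $f$.

We call such a density a *prior*, and measure distances between priors in the supremum norm $\|\cdot\|$. Define
$$Q=F^m,\qquad U(v)=\int_0^vQ,\qquad \mu=U/Q,\qquad s^*(v)=v-\mu(v),$$
with $\mu(0)=0$. Then $s^*$ is the symmetric BNE, and $U$ is its expected utility (Krishna, 2009). Up to constant factors, $Q'$, $Q$, $U$ and $\mu$ are of order $v^{m-1}$, $v^m$, $v^n$ and $v$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $t$ or $v$.

A strategy $s$ is *admissible* if it is strictly increasing, left-continuous, and satisfies $0\le s(v)\le v$. Against such a strategy, ties have probability zero, and a bid outside the range of $s$ can be lowered without reducing the chance of winning. The best response utility is therefore
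$$W(v)=\max_{y\in[0,1]}Q(y)\,(v-s(y)).\tag{1}$$
The maximum exists by upper semicontinuity. Let $y(v)$ be the smallest maximizer, and let $\beta(v)=s(y(v))$ be the best response. Taking $y=v/2$ shows that $W\ge cU$. In particular, $y(v)>0$ and $\beta(v)<v$ for $v>0$.

Since $Q$ is strictly increasing, every selection of maximizers is nondecreasing. Thus the maximizer is unique except at countably many $v$, and our selection has no effect on bid distributions. Limits of maximizers from the left are maximizers, so $y$ and $\beta$ are left-continuous.

The symmetric profile $s$ is an $\varepsilon$-BNE exactly when $\varepsilon$ is at least
$$\varepsilon(s)=\sup_v\,\big[W(v)-Q(v)(v-s(v))\big].$$

### 2.2 The Search

**Assumption 2 (Exact Updates with a Common Weight).** For weights $w_t\in(0,1)$, the iterates are
$$s_0(v)=v,\qquad s_{t+1}=(1-w_t)s_t+w_t\beta_t,$$
where $\beta_t$ is the best response to $s_t$.

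All iterates are admissible. A subscript $t$ indicates that a quantity refers to $s_t$. The search *converges* if $\varepsilon_t\to0$, and it *stalls* if $\inf_t\varepsilon_t>0$. We write
$$S_t=\sum_{j<t}w_j,\qquad \Lambda_t=\prod_{j<t}(1-w_j),\qquad \kappa_t=1+\Lambda_t/m.$$
Note that $1\le\kappa_t\le2$ and $\kappa_{t+1}=(1-w_t)\kappa_t+w_t$. Since $s_t(y)\ge\Lambda_ty$, we have
$$y_t(v)\le v/\Lambda_t.\tag{2}$$

For the uniform prior, induction gives $s_t(v)=\frac mn\kappa_tv$, $y_t(v)=v/\kappa_t$ and $\beta_t=s^*$. There, every constant weight converges geometrically.

## 3. A Criterion for Convergence

We measure the error of a strategy in two ways:
$$D=Q\cdot(s-s^*),\qquad h=\frac{s-s^*}{\mu}=\frac DU.$$
Here $D$ is the excess expected payment, and $h$ is defined for $v>0$. We say that $s$ *underbids* if $D(v)<0$ for some $v$. Let
$$B(v,y)=U(v)-U(y)-Q(y)(v-y)=\int_y^v(v-x)Q'(x)\,dx$$
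be the Bregman divergence of $U$. For $y\ne v$, it satisfies $0<B(v,y)\le|v-y|\,|Q(v)-Q(y)|$. Substituting the definitions gives
$$Q(y)(v-s(y))=U(v)-\big[D(y)+B(v,y)\big].\tag{3}$$
Thus $y(v)$ minimizes $D(y)+B(v,y)$.

Our first lemma is an approximate form of the usual envelope argument.

**Lemma 1.** *Every admissible $s$ satisfies $\varepsilon(s)\ge\|D\|^2/6$. If $s$ does not underbid, then $\varepsilon(s)\le\|D\|$.*

*Proof.* By (3), the utility loss at $v$ is $D(v)-\min_y[D(y)+B(v,y)]$. This gives the second claim. It also gives
$$|D(v)-D(y)|\le\varepsilon(s)+|v-y|\,|Q(v)-Q(y)|.$$
Summing over $N$ equal steps from $0$ to $v$ yields $\|D\|\le N\varepsilon(s)+1/N$. If $D\neq0$, take $N=\lceil2/\|D\|\rceil\le3/\|D\|$. ∎

The next lemma shows that the search cannot repair its worst underpayment.

**Lemma 2.** *For every $t$, $\min D_{t+1}\le\min D_t$.*

*Proof.* The function $D_t$ is lower semicontinuous, so it has a minimizer $v$. By (3), $y_t(v)=v$. Hence $\beta_t(v)=s_t(v)$ and $D_{t+1}(v)=D_t(v)$. ∎

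In the absence of underbidding, the error decays on average at every scale.

**Lemma 3.** *Suppose that no iterate underbids. For $u>0$, let $\omega=\min(U/u,\,u/U)^{1/4}$. Then for all $t\ge1$,*
$$\int_0^1\frac{\omega\,h_t}{\mu}\,dv\le Ce^{-3S_t/4},$$
*where $C$ does not depend on $u$.*

*Proof.* Consider the convex functional
$$\Phi(s)=\int_0^1\omega\left(\frac1{v-s(v)}-\frac1{\mu(v)}\right)dv.$$
For $s=s_t$, the integrand is $\omega h_t/(\mu(1-h_t))\ge\omega h_t/\mu$. It therefore suffices to bound $\Phi(s_t)$.

By (3), $cU\le W_t\le U$. The function $W_t$ is convex, with $W_t'=Q(y_t)$ almost everywhere. Hence
$$\frac1{v-\beta_t}=\frac{W_t'}{W_t},\qquad\frac1\mu=\frac{U'}U.$$
The substitution $x=W_t(v)$ gives
$$\int_0^1\frac{\omega\,dv}{v-\beta_t}\le C\int_0^\infty\min(x/u,\,u/x)^{1/4}\,\frac{dx}x=8C,$$
and similarly $\int\omega/\mu\le8$. Since $v-s_1=w_0(v-\beta_0)$, the value $\Phi(s_1)$ is bounded independently of $u$.

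For $t\ge1$, we integrate $\Phi(\beta_t)=\int\omega\,(\log(W_t/U))'$ by parts. The boundary term vanishes at $0$ and is nonpositive at $1$. Using $\omega'\le\omega/(4\mu)$ and $W_t\ge Q\cdot(v-s_t)$, we obtain
$$\Phi(\beta_t)\le\frac14\int\frac\omega\mu\log\frac U{W_t}\le\frac14\int\frac\omega\mu\left(\frac{\mu}{v-s_t}-1\right)=\frac14\Phi(s_t).$$
By convexity, $\Phi(s_{t+1})\le(1-\tfrac34w_t)\Phi(s_t)$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) If some iterate $s_T$ underbids, then $\varepsilon_t\ge(\min D_T)^2/6$ for all $t\ge T$. Moreover, $\inf_t\|D_t\|>0$, and the search stalls.*

*(b) If no iterate underbids, then $\varepsilon_t\le\|D_t\|\le Ce^{-S_t/4}$.*

*Proof.* Part (a) follows from Lemmas 1 and 2. For $t<T$, note that $D_t\ne0$, because $s^*$ is a fixed point.

For (b), let $t\ge1$ and $\delta=e^{-S_t/4}$. Since $U,\mu\le1$, Lemma 3 with $u=1$ gives $\int D_t\le C\delta^3$. Every $v$ is therefore within $\delta$ of a point where $D_t\le C\delta^2$. By (3),
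$$M(v):=U(v)-W_t(v)\le C\delta^2.$$
Writing $y=y_t(v)$, we have
$$Q(v)(\beta_t(v)-s^*(v))=M(v)+(Q(y)-Q(v))(v-\beta_t(v)).$$
If $y\le v$, the last term is nonpositive. If $y>v$, then
$$M(v)\ge B(v,y)=\int_v^y(Q(y)-Q(x))\,dx\ge\frac{(Q(y)-Q(v))^2}{2\|Q'\|},$$
so the last term is at most $C\delta$. Consequently,
$$\|D_{t+1}\|\le(1-w_t)\|D_t\|+Cw_te^{-S_t/4}.$$
Induction gives $\|D_t\|\le\max(2,\tfrac43C)\,e^{-S_t/4}$, and Lemma 1 bounds $\varepsilon_t$. ∎

## 4. Stalling for Generic Priors

By Theorem 1, a single underbid suffices to make the search stall. We first show that an underbid survives small changes to the prior. We then show how to create one.

### 4.1 Stability of Finitely Many Iterations

**Lemma 4.** *Let priors $f^k$ converge to a prior $f$. Let admissible strategies $s^k$ converge to an admissible $s$ at each of its continuity points in $(0,1)$. If $v_k\to v\in(0,1)$ and $\beta$ is continuous at $v$, then $\beta^k(v_k)\to\beta(v)$.*

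*Proof.* The maximizer in (1) is unique at $v$, since otherwise $\beta$ would jump there. Testing (1) at continuity points of $s$ that increase to $y(v)$ gives $\liminf W^k(v_k)\ge W(v)$.

Suppose that $y^k(v_k)\to z$ along a subsequence. By monotonicity and left-continuity, $\liminf s^k(y^k(v_k))\ge s(z)$. Along this subsequence,
$$\limsup W^k(v_k)\le Q(z)(v-s(z))\le W(v).$$
It follows that $y^k(v_k)\to y(v)>0$ and $W^k(v_k)\to W(v)$. Now use $\beta(v)=v-W(v)/Q(y(v))$. ∎

A continuity point of $s_{t+1}$ is a continuity point of both $s_t$ and $\beta_t$. By induction, $f^k\to f$ therefore implies $s_t^k\to s_t$ at the continuity points of $s_t$ in $(0,1)$. A left-continuous strategy that underbids does so on an interval, and hence at such a point. Thus *the set of priors for which some iterate underbids is open*.

### 4.2 Amplifying a Small Perturbation

The construction rests on the following effect. Suppose that bids are too low by $d$ near one valuation, and unperturbed to its right. Bidders up to a distance of order $\sqrt d$ to the right then move down to these cheap bids. The update creates a new depression of depth about $w\sqrt d$. The depth thus grows until it is of order $w^2$, while the margin by which the unperturbed iterate exceeds $s^*$ shrinks like $\Lambda_t$.

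**Lemma 5.** *There are $\eta,C>0$, depending only on $n$, with the following property. Let the weights be nonincreasing, let $R\in(0,1]$, and let $T\ge3$ satisfy $\Lambda_T\le\eta w_{T-1}^2/4$. Then there is a $C^\infty$ prior with $\|f-1\|\le C2^{-T/2}$ and $F(v)=v$ for $v\ge R$, such that for some $p\le R$,*
$$D_T(p)\le-\tfrac14\eta\,(R/2)^n\,w_{T-1}^2.$$

*Proof.* All constants in this proof depend only on $n$.

**Normalization.** Write
$$Q(y)=y^m(1+q(y)),\quad s_t(v)=\tfrac mn\kappa_tv\,(1+r_t(v)),\quad\beta_t(v)=\tfrac mnv\,(1+\rho_t(v)).$$
The update becomes
$$\kappa_{t+1}r_{t+1}=(1-w_t)\kappa_tr_t+w_t\rho_t.\tag{4}$$
For fixed $v>0$, put $x=\kappa_ty/v$. The objective in (1) is then a positive multiple of
$$\pi=(1+q(y))\big(\pi_0(x)-mx^nr_t(y)\big),\qquad\pi_0(x)=nx^m-mx^n.$$
Since $1-\pi_0(x)=(x-1)^2\sum_{i=1}^mix^{i-1}$, there is a $C_1$ with
$$(x-1)^2\le1-\pi_0(x)\le C_1(x-1)^2\quad\text{on }[0,3].$$

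Suppose that $|q|,|r_t|\le\delta\le1/3$. Positive utility requires $x\le3$, and in this range $|\pi-\pi_0|\le C\delta$. The choice $x=1$ is feasible, and at the maximizer $1+\rho_t(v)=x(1+r_t(y))$. Hence there is a $C_2\ge1$ such that the maximizer satisfies
$$|x-1|\le C_2\sqrt\delta,\qquad|\rho_t(v)|\le C_2\sqrt\delta.\tag{5}$$

**Parameters.** Fix $\alpha\in(0,1]$ with $8C_1\alpha^2<1$, and let $K=(8C_2/\alpha)^2$. Set $d_T=\eta w_{T-1}^2$ and $R_T=R$. For $t<T$, define backwards
$$d_t=\left(\frac{4d_{t+1}}{\alpha w_t}\right)^2,\qquad\tau_t=C_2\sqrt{Kd_t},\qquad R_t=\frac{(1-\tau_t)R_{t+1}}{\kappa_t}.$$
Because the weights are nonincreasing, backward induction gives $d_t/d_{t+1}\le16\eta/\alpha^2$, provided this bound is at most $1$. We take $\eta$ so small that $Kd_T\le1/3$ and
$$d_t\le d_{t+1}/2,\qquad\alpha\sqrt{d_t}\le\tau_t\le\alpha\sqrt{d_{t+1}}\le1/2.$$
We also require $\pi_0(x)\ge1/2$ and $mx^n\ge1/2$ whenever $|x-1|\le2\sqrt\eta$.

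Let $q$ be a rescaled copy of a fixed nonnegative smooth bump, with maximum $d_0$ and support in $[(1-\alpha\sqrt{d_0})R_0,\,R_0]$. Then $|yq'(y)|\le C\sqrt{d_0}$. Hence $F(y)=y(1+q(y))^{1/m}$ has density $1+O(\sqrt{d_0})$, which is positive for small $\eta$. The bound on $\|f-1\|$ follows from $d_0\le\eta2^{-T}$.

**Induction.** We claim the following for $0\le t\le T$.

1. $|r_t|\le Kd_t$.
2. $r_t=0$ on $[R_t,1]$.
3. There is a point $p_t\in[(1-\alpha\sqrt{d_t})R_t,\,R_t]$ with $q(p_t)=d_0$ if $t=0$, and $r_t(p_t)\le-d_t$ if $t\ge1$.

These claims hold at $t=0$, where $r_0=0$. Assume that they hold at $t<T$.

For claim 1, (4) and (5) give
$$|r_{t+1}|\le Kd_t+w_t\tau_t=Kd_t+\tfrac12Kd_{t+1}\le Kd_{t+1}.$$

For claim 2, let $v\ge R_{t+1}$. By (5), both $y_t(v)$ and $v/\kappa_t$ are at least $R_t$. There $\pi=\pi_0$, so the maximizer has $x=1$. Thus $\rho_t(v)=0$ and $r_{t+1}(v)=0$.

For claim 3, take
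$$v=p_{t+1}:=\kappa_tR_t(1+\alpha\sqrt{d_t})\in[(1-\tau_t)R_{t+1},\,R_{t+1}].$$
The choice $y=p_t$ has $|x-1|\le2\alpha\sqrt{d_t}$, and it yields
$$\pi\ge1-4C_1\alpha^2d_t+\tfrac12d_t>1.$$
Every $y\ge R_t$ yields $\pi=\pi_0\le1$. Hence $y_t(v)<R_t$, and
$$\beta_t(v)\le s_t(R_t)=\frac mn\cdot\frac v{1+\alpha\sqrt{d_t}}.$$
So $\rho_t(v)\le-\alpha\sqrt{d_t}/2$. Since $r_t(v)=0$ and $\kappa_{t+1}\le2$, (4) gives $r_{t+1}(v)\le-d_{t+1}$.

**Underbidding.** Let $p=p_T$, so that $p\ge R/2$ and $p\ge R_0$. From $\Lambda_T\le d_T/4$ and $d_0\le d_T/8$, we get
$$s_T(p)\le\tfrac mnp-\tfrac38d_Tp,\qquad s^*(p)=p-\frac{U(p)}{p^m}\ge\tfrac mnp-\tfrac18d_Tp.$$
Therefore $D_T(p)\le-p^nd_T/4$. ∎

**Theorem 2.** *Under Assumptions 1 and 2, fix nonincreasing weights with*
$$\sup_t\,w_t^2/\Lambda_t=\infty.\tag{6}$$
*Then the priors on which the search stalls form an open and dense set.*

*Furthermore, for every constant weight $w$ there are $C^\infty$ priors arbitrarily close to the uniform prior with $\varepsilon_t\ge c_nw^4$ for all large $t$. Here $c_n>0$ depends only on $n$.*

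*Proof.* Condition (6) implies $\Lambda_t\to0$, and hence $S_t\to\infty$. By Theorem 1, stalling is then equivalent to underbidding, which is an open condition by Section 4.1.

Every prior can be approximated by a prior $g$ that is constant on some interval $[0,a]$. By (6), Lemma 5 applies for arbitrarily large $T$. Let $f$ be the prior it provides for $R=a\prod_{t<T}\Lambda_t$. Replace $g$ by $g(0)f$ on $[0,a]$. The result is a prior, and it tends to $g$ as $T\to\infty$.

Multiplying $Q$ by a constant does not change the maximizers in (1). By (2) and induction, the $t$-th iterates for the new prior and for $f$ agree on $[0,\,a\prod_{j<t}\Lambda_j]$. Their equilibria agree on $[0,a]$. Thus the new prior also produces an underbid at time $T$, which proves density.

The last claim follows from Lemma 5 with $R=1$ and Theorem 1(a). ∎

**Remark 1.** Condition (6) holds for constant weights, for $w_t=(t+2)^{-\gamma}$ with $0<\gamma<1$, and for $w_t=\nu/(t+t_0)$ with $t_0>\nu>2$. In particular, the familiar step size conditions $\sum w_t=\infty$ and $\sum w_t^2<\infty$ do not ensure convergence.

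## 5. Stalling for Analytic Priors

The priors of Lemma 5 contain a very narrow bump, so one might hope that priors given by simple formulas behave better. We now show that convergence is exceptional among these as well. In this section, $f$ is real-analytic on $[0,1]$, the weight $w$ is constant, and $\lambda=1-w$.

The reason lies in the linearized update. Near the uniform equilibrium, it multiplies a relative error of the form $v^j$ by $\lambda-wj/n$, which is below $-1$ for large $j$. This is the classical instability of an explicit time step for a transport equation. The difficulty is to pass from Taylor coefficients to the actual iterates, which need not even be continuous away from zero.

### 5.1 Bounding the Taylor Coefficients

For a power series $e=\sum e_jv^j$, let $\|e\|_R=\sum|e_j|R^j$. Put
$$\varphi(v)=\frac{F(v)}{vf(v)}-1.$$
This function is analytic near zero, with $\varphi(0)=0$ and $Q/Q'=v(1+\varphi)/m$. We also have $s^*(v)=\frac mnv+O(v^2)$.

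**Lemma 6.** *For each $\vartheta\in(0,1)$ there are $\delta,C>0$ with the following property. Suppose that an admissible $s\ge s^*$ equals $\frac mnv(1+e(v))$ on $[0,R]$, where $R\le\delta$ and $\|e\|_R\le\delta$. Then $\beta(v)=\frac mnv(1+\rho(v))$ on $[0,\vartheta^4R]$, for a power series $\rho$ with*
$$\|\rho+ve'/n\|_{\vartheta^4R}\le C\big(\|e\|_R^2+R\big).$$

*Proof.* Let $0<v\le\vartheta^4R$. By (3) and $D\ge0$, we have $B(v,y(v))\le D(v)\le C\delta v^n$. On the other hand, $B(v,y)\ge cv^n$ for $y\ge v/\vartheta$. So for small $\delta$, we have $0<y(v)<\vartheta^3R$. The first-order condition at $y=y(v)$ reads
$$v=y(1+\chi(y)),\qquad\chi=e+\frac{ye'}n+\frac{\varphi\,(1+e+ye')}n.$$

On the complex disc $|y|\le\vartheta R$, Cauchy's estimates give $\chi=O(\|e\|_R+R)$ and $(ye')'=O(\|e\|_R/R)$. For $|v|\le\vartheta^3R$ and small $\delta$, Rouché's theorem gives exactly one root $y$ with $|y|<\vartheta^2R$. This root is holomorphic in $v$, and $|y-v|\le CR(\|e\|_R+R)$. Therefore
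$$1+\rho(v)=\frac{1+e(y)}{1+\chi(y)}=1-\frac{ve'(v)}n+O\big(\|e\|_R^2+R\big)$$
uniformly on $|v|\le\vartheta^3R$. Cauchy's coefficient estimates turn this into the stated bound. ∎

**Lemma 7.** *Each $s_t$ agrees near zero with a convergent power series, and $s_t'(0)=\frac mn\kappa_t$. If no iterate underbids, then each fixed Taylor coefficient of $s_t$ is $O(a^t)$ for every $a>1$.*

*Proof.* We prove the first statement by induction. By (2), $y_t(v)$ is small when $v$ is small. The first-order condition then gives, near zero,
$$\beta_t=s_t\circ\psi_t^{-1},\qquad\psi_t(y)=s_t(y)+\frac{y(1+\varphi(y))}{m}\,s_t'(y).\tag{7}$$
Here $\psi_t'(0)=\kappa_t$, so $\beta_t$ is analytic near zero with $\beta_t'(0)=m/n$.

Now suppose that no iterate underbids, and write $s_t=\frac mnv(1+e_t)$. Then $|e_t|\le C(h_t+v)$. Let $I_t(R)$ be the average of $|e_t|$ over $[R/2,R]$. Lemma 3 with $u=U(R)$ gives
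$$I_t(R)\le C\big(\exp(-3wt/4)+R\big)\quad\text{for all }R\in(0,1],\ t\ge1.\tag{8}$$

This bound will control the low-order coefficients, and shrinking the radius will control the rest. Fix $\vartheta$, and choose $J$ with $|\lambda-wj/n|\,\vartheta^{4j}\le1/2$ for all $j>J$. Let $R_t=R\,\vartheta^{4(t-T)}$ for $t\ge T$, where $T$ and $R$ are chosen below. Let $Z_t$ be the part of $\|e_t\|_{R_t}$ that comes from degrees above $J$.

Suppose that the series for $e_t$ is valid on $[0,R_t]$. After rescaling to $R_t=1$, the equivalence of norms on polynomials of degree at most $J$ gives
$$\|e_t\|_{R_t}\le C_3\big(Z_t+I_t(R_t)\big).$$
If this norm and $R_t$ are at most $\delta$, then Lemma 6 applies. It shows that the series for $e_{t+1}$ is valid on $[0,R_{t+1}]$, and that
$$Z_{t+1}\le\tfrac12Z_t+C_4\big(\|e_t\|_{R_t}^2+R_t\big).$$

Choose $\zeta>0$ with $2C_3\zeta\le\delta$ and $C_4(2C_3\zeta)^2\le\zeta/4$. Then choose $T$ large and $R\le\delta$ small, so that:

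- the right side of (8) at time $T$ is at most $\zeta$;
- the series for $e_T$ is valid on $[0,R]$, with $Z_T\le\zeta$;
- $C_4R\le\zeta/4$.

By induction, $Z_t\le\zeta$ and $\|e_t\|_{R_t}\le\delta$ for all $t\ge T$. The $j$-th coefficient of $e_t$ is thus $O(\vartheta^{-4jt})$, and $\vartheta<1$ was arbitrary. ∎

### 5.2 Rigidity of Convergent Priors

**Theorem 3.** *For each $n$ there is a countable set $E\subset(0,1)$ such that the following holds under Assumptions 1 and 2, for every constant weight $w\notin E$. Suppose that the search converges for two real-analytic priors $f$ and $\tilde f$, and that*
$$\frac{f(v)}{f(0)}-\frac{\tilde f(v)}{\tilde f(0)}=O(v^j)\quad\text{as }v\to0$$
*for an integer $j\ge2n/w$. Then $f=\tilde f$.*

*Proof.* Suppose that $f\ne\tilde f$. The germ of $\varphi$ determines $f/F$, and hence the prior. After increasing $j$ if necessary, we thus have $\varphi-\tilde\varphi=\gamma v^j+O(v^{j+1})$ with $\gamma\ne0$.

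We show by induction that $s_t-\tilde s_t=b_tv^{j+1}+O(v^{j+2})$, where $b_0=0$. Up to terms of higher order, (7) gives
$$\psi_t-\tilde\psi_t=\left(\frac{n+j}mb_t+\frac{\kappa_t\gamma}n\right)y^{j+1},\qquad\beta_t-\tilde\beta_t=-\left(\frac jnb_t+\frac{m\kappa_t\gamma}{n^2}\right)\left(\frac v{\kappa_t}\right)^{j+1}.$$
This completes the induction. In terms of $P_t=\kappa_t+\frac{nj}{m\gamma}b_t$, the update reads
$$P_0=\frac nm,\qquad P_{t+1}=a_tP_t+w,\qquad a_t=\lambda-\frac{wj}n\kappa_t^{-j-1}.\tag{9}$$
By Theorem 1(a) and Lemma 7, $P_t$ grows more slowly than any exponential. But (9) involves only $n$, $j$ and $w$. It remains to show that for each $j>2n$, such slow growth occurs for only finitely many $w\in[2n/j,1]$.

Let $a_\infty=\lambda-wj/n$, which is below $-1$ on this interval. On a complex neighborhood of the interval, we have $|\lambda|<1<|a_\infty|$ and $a_t/a_\infty=1+O(|\lambda|^t)$. The sequence $X_t=P_t/a_\infty^t$ satisfies
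$$X_{t+1}=(a_t/a_\infty)X_t+wa_\infty^{-t-1}.$$
It therefore converges locally uniformly to a holomorphic function $G_j(w)$. Slow growth requires $G_j(w)=0$.

At $w=1$, we have $a_t=-j/n$ for all $t\ge1$. So $G_j(1)=0$ would require $P_1$ to equal the fixed point $n/(n+j)$. Since $P_1=1-\frac jn(\frac mn)^j$, this would mean $(n/m)^j=1+j/n$. However, $(n/m)^j\ge1+j/m>1+j/n$.

Hence $G_j$ is not identically zero, and it has finitely many zeros in $[2n/j,1]$. Let $E$ be the union of these zero sets over all $j>2n$. ∎

For $w\notin E$, it follows that stalling priors are dense in every $C^k$ norm. Indeed, for a polynomial prior $f$ and a fixed $j\ge2n/w$, the search converges for at most one of the priors proportional to $f+\gamma v^j$.

**Remark 2.** A specific case can be checked directly from (9). Take $n=2$, the baseline weight $w=1/2$, and $j=8$. Then $P_0=2$ and $a_t=\frac12-2(1+2^{-t})^{-9}$, which gives $P_{11}=0.217\ldots$ For $t\ge11$ we have $0\le a_t+\frac32<0.009$, and thus
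$$|P_{t+1}-0.2|\ge1.49\,|P_t-0.2|-0.002.$$
So $|P_t|$ grows exponentially. Since the uniform prior converges, the search stalls for *every* density proportional to $1+\gamma v^8$ with $\gamma>-1$ and $\gamma\ne0$.

## 6. Weights that Guarantee Convergence

To obtain convergence from Theorem 1, we must keep all iterates above $s^*$. The next lemma shows that a safety margin erodes slowly if the weight is small compared to that margin.

**Lemma 8.** *For each prior and each $\theta>1$, there are $A_0,c_0\in(0,1/2)$ with the following property. If $0<A\le A_0$, $h_t\ge A$ on $(0,1]$, and $w_t\le c_0A$, then $h_{t+1}\ge(1-2\theta^2w_t)A$ on $(0,1]$.*

*Proof.* The function $\sigma=s^*+A\mu=(1-A)s^*+Av$ is increasing, and $s_t\ge\sigma$. Fix $v>0$, and let $y=y_t(v)$ and $g=h_t(v)-A\ge0$. Since $\beta_t(v)\ge\sigma(y)$,
$$h_{t+1}(v)-A\ge(1-w_t)\,g-w_t\,\frac{\sigma(v)-\sigma(y)}{\mu(v)}.\tag{10}$$
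If $y\ge v$, we are done. Otherwise write $y=(1-\delta)v$.

Let $k=vQ'(v)/Q(v)$, which lies between two positive constants. Because $f$ is positive and uniformly continuous, $Q'(x)/Q'(v)\to1$ as $x/v\to1$, uniformly in $v$. The same holds for $Q$ and $U$. Moreover, $(s^*)'=\mu Q'/Q$. Hence there is a $\delta_0>0$ such that, for $\delta\le\delta_0$ and small $A_0$,
$$B(v,y)\ge\frac{k\delta^2}{2\sqrt\theta}\,vQ(v),\qquad\frac{\sigma(v)-\sigma(y)}{\mu(v)}\le\theta k\delta.\tag{11}$$
For all $\delta\in(0,1)$, we have the cruder bounds
$$B(v,y)\ge c\delta^2vQ(v),\qquad\frac{\sigma(v)-\sigma(y)}{\mu(v)}\le C\delta.\tag{12}$$

*Case 1: $k\delta\le2\theta A$.* For small $A_0$ we have $\delta\le\delta_0$. By (11), the right side of (10) is at least $-2\theta^2w_tA$.

*Case 2: $k\delta>2\theta A$.* By (3), $D_t(y)+B(v,y)\le D_t(v)$. Together with $D_t(y)\ge AU(y)$, this gives
$$g\,U(v)\ge B(v,y)-A\,(U(v)-U(y))\ge B(v,y)-A\delta\,vQ(v).$$
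The right side is at least $c'\delta^2vQ(v)$ for a constant $c'>0$. For $\delta\le\delta_0$, this follows from (11) and $A\delta<k\delta^2/(2\theta)$. For $\delta>\delta_0$, it follows from (12) if $A_0\le c\delta_0/2$.

Since $U(v)\le vQ(v)$, we obtain $g\ge c'\delta^2$. The right side of (10) is then at least $\delta(c'\delta/2-Cw_t)$. As $\delta>2A/k$, this is nonnegative for small $c_0$. ∎

**Theorem 4.** *Under Assumptions 1 and 2, fix a prior and $\nu\in(0,1/2)$. For every sufficiently large $t_0$, the search with weights $w_t=\nu/(t+t_0)$ never underbids, and $\varepsilon_t=O(t^{-\nu/4})$.*

*Proof.* Apply Lemma 8 with $2\theta^2\nu=1$, and let $t_0\ge1+\nu/(c_0A_0)$. Put
$$A_t=A_0\,\frac{t_0-1}{t+t_0-1}.$$
Then $w_t\le c_0A_t$ and $A_{t+1}=(1-2\theta^2w_t)A_t$. Truthful bidding has $h_0=1$, so induction gives $h_t\ge A_t>0$. Theorem 1(b) now applies, with $S_t\ge\nu\log(1+t/t_0)$. ∎

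## 7. Putting it all Together

### 7.1 Speed vs. Robustness

Theorem 4 gives up geometric convergence. Within our model, no nonincreasing schedule can avoid this loss while tolerating small changes to the prior.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that a nonincreasing schedule converges on a nonempty open set of priors. Then $S_t\le2\log t+O(1)$. On the uniform prior, this schedule has $\varepsilon_t=\Omega(t^{-4})$.*

*Proof.* By Theorem 2, $w_t\le C\sqrt{\Lambda_t}$. Since $w_t\le w_0<1$, the increments
$$\Lambda_{t+1}^{-1/2}-\Lambda_t^{-1/2}\le Cw_t\Lambda_t^{-1/2}$$
are bounded. Thus $e^{-S_t}\ge\Lambda_t\ge ct^{-2}$ for $t\ge1$. For the uniform prior, $D_t(1)=\Lambda_t/n$, and Lemma 1 applies. ∎

### 7.2 Control Points

An implementation computes best responses at finitely many control points and interpolates linearly. Refining this grid does not remove the obstruction.

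**Corollary 2.** *Fix a prior and weights for which some exact iterate underbids. Now replace each best response by its linear interpolant on a finite grid containing $0$ and $1$. There is an $\varepsilon^*>0$ such that the number of iterations needed to reach an $\varepsilon^*$-BNE, which may be infinite, tends to infinity as the mesh tends to zero.*

*Proof.* By Theorem 1(a), the exact iterates have $\Delta:=\inf_t\|D_t\|>0$. The interpolated iterates are admissible, and an interpolated bid lies between the best responses at the two neighboring control points. By Lemma 4 and induction, the $t$-th interpolated iterate therefore tends to $s_t$ at its continuity points in $(0,1)$.

By left-continuity, $\|D_t\|$ equals the supremum of $|D_t|$ over these points. Lemma 1 then shows that for each fixed $t$, the utility loss of the interpolated iterate has limit inferior at least $\Delta^2/6$. Take $\varepsilon^*=\Delta^2/7$. ∎

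## 8. Conclusion

We have shown that in the symmetric first-price auction, exact dampened best response must approach the equilibrium from above, because it cannot recover from an underbid. Every constant weight produces an underbid for generic priors, whereas suitably small harmonic weights do not. The uniform prior hides this effect, since its iterates stay linear. None of this affects the soundness of the verification phase of Bosshard et al. It shows why a separate verification phase is valuable.

Three questions remain open. First, we do not know what happens for weights $\nu/(t+t_0)$ with $1/2\le\nu\le2$. Second, our theorems do not cover the adaptive rule of Bosshard et al., whose weights depend on the valuation, or inexact best responses. Third, it would be interesting to know whether Lemma 2 has an analogue for multi-minded bidders.

## References

Bajari, P. (2001). Comparing competition and collusion: A numerical approach. *Economic Theory*, 18(1), 187–205.

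Bichler, M., Hierhager, P., & Höhener, J.-S. (2026). Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897.

Bosshard, V., Bünz, B., Lubin, B., & Seuken, S. (2020). Computing Bayes-Nash equilibria in combinatorial auctions with verification. *Journal of Artificial Intelligence Research*, 69. arXiv:1812.01955.

Fibich, G., & Gavish, N. (2011). Numerical simulations of asymmetric first-price auctions. *Games and Economic Behavior*, 73(2), 479–495.

Heymann, B. (2025). Side-by-side first-price auctions with imperfect bidders. arXiv:2512.04850.

Heymann, B. (2026). On the role of tie-breaking rules in the convergence of fictitious play for symmetric first-price auctions. arXiv:2609.18848.

Heymann, B., & Mertikopoulos, P. (2021). A heuristic for estimating Nash equilibria in first-price auctions with correlated values. arXiv:2108.04506.

Krishna, V. (2009). *Auction Theory*. Academic Press.

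Louge, F., & Riedel, F. (2010). Evolutionary stability of first price auctions. Working Paper 435, Institute of Mathematical Economics, Bielefeld University.

Reeves, D. M., & Wellman, M. P. (2004). Computing best-response strategies in infinite games of incomplete information. In *Proceedings of UAI*.

Vorobeychik, Y., & Wellman, M. P. (2008). Stochastic search methods for Nash equilibrium approximation in simulation-based games. In *Proceedings of AAMAS*.
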